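# DRAW: Near-Optimal Federated Multi-Objective Learning through Cross-Task Drift Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Multi-Objective Learning (FMOL), $N$ clients seek a Pareto-stationary point of $S$ non-convex objectives in $T$ rounds of $K$ local queries. Zhou, Ou and Shi (2026) proved the rate $\mathcal O(1/\sqrt{NT})$ for the squared stationarity gap. However large $K$ is, their bound certifies a gap of $\epsilon$ only after $\Omega(\epsilon^{-2})$ rounds. We show that this barrier is governed by the heterogeneity $\delta$ of the *least* heterogeneous convex combination of the tasks, which can vanish even when every task is highly heterogeneous. Our algorithm, DRAW, is not given this combination. It keeps the linear speedup, needs no gradient bound, and with polynomially many local queries uses only $\tilde{\mathcal O}(\delta\epsilon^{-2}+\min\{S,\epsilon^{-4/3}\})$ rounds. A lower bound for all randomized algorithms matches our guarantee up to logarithms, for every $K$ and every noise level. In particular, the exponent $4/3$ is optimal.

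## 1. Introduction

A model shared by several tasks must serve losses whose gradients may point in opposing directions. **Multi-Objective Optimization** (MOO) therefore looks for a point at which no direction improves all losses. The **Multiple-Gradient Descent Algorithm** (MGDA) of Désidéri (2012) measures progress by the gap

$$
\mathcal G(x)=\min_{\lambda\in\omega}\Big\|\sum_{s\in[S]}\lambda_s\nabla f_s(x)\Big\|,\tag{1}
$$

where $\omega$ is the probability simplex.

In **Federated Multi-Objective Learning** (FMOL), each loss is an average over clients with different data, so local updates drift away from the global gradients. The DREAM algorithm of Zhou et al. (2026) corrects this drift task by task. Its main theorem (Theorem 4.8 and Corollary 4.9) gives $\min_r\mathbb E\,\mathcal G(x^r)^2=\mathcal O(1/\sqrt{NT})$ under smoothness, bounded variance and bounded gradients. The explicit bound contains a term of order at least $L\Delta/T$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. No amount of local work reduces this term.

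Several tasks allow something that one task does not: **their drifts can cancel**. As a toy example, let client $i$ hold $f_1+2h_i$ and $f_2-h_i$, where $\sum_ih_i=0$. Both tasks are heterogeneous, but all clients agree on the mixture with weights $(1/3,2/3)$. A client who knew these weights could reach Pareto stationarity alone. In general the weights are unknown, and agreement at the points visited so far does not imply agreement elsewhere. We determine how much communication cancellation can save. There are three contributions.

**A Drift-Aware Weighting Framework.** DRAW (DRift-Aware Weighting) adds the drift observed at each synchronization to the regularizer of the weight subproblem. Local training that stalls at a falsely stationary point thereby improves the later weights.

**A Stronger Convergence Theorem.** Without bounded gradients, we retain the term $\sqrt{L\Delta\sigma^2/(NKT)}$. For large $K$, we replace $L\Delta/T$ by
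$$
\frac{\delta\Delta}{T}+\frac{L\Delta\sqrt{\log(2S)}}{T^{3/2}}
$$
whenever this is smaller. The parameter $\delta$ adds no assumption, since $\delta\le2L$ always holds.

**A Matching Lower Bound.** We characterize the round complexity up to logarithms in all parameters. When $\delta=0$, known weights require a constant number of rounds, while unknown weights require $\tilde\Theta(\min\{S,\epsilon^{-4/3}\})$.

## 2. Related Work

FMOL methods before DREAM include FedMGDA+ (Hu et al., 2022), FSMGDA (Yang et al., 2023) and FedCMOO (Askin et al., 2025). Zhao et al. (2026) obtain $\mathcal O(T^{-2/3})$ by variance reduction. Their oracle is stronger than ours: sample losses are smooth and can be queried at two points. In the centralized setting, Chen (2026) analyzes stochastic MGDA without bounded gradients, and Chayti et al. (2026) combine normalized steps with entropic weights. None of these guarantees falls below order $\epsilon^{-2}$ synchronized steps.

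For one objective, the rate $\sqrt{L\Delta\sigma^2/(NKT)}+L\Delta/T$ is attained by minibatch SGD (Ghadimi & Lan, 2013) and by local methods with momentum (Cheng et al., 2024). The closest results to ours are those of Murata and Suzuki (2021) and Patel et al. (2022). They replace $L$ in the round complexity by a second-order heterogeneity constant. Applied to FMOL, they give the constant of a mixture chosen in advance, which can be of order $L$ when $\delta=0$ (Remark 4.10). We know of no earlier guarantee in terms of the minimum over mixtures.

Several of our tools are classical:

- The gradient correction comes from DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Running the local steps on one client follows Murata and Suzuki (2021) and Patel et al. (2022).
- The weight step combines entropic smoothing (Nesterov, 2005) with an implicit update (Kulis & Bartlett, 2010).
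- The determinant argument comes from online regression (Vovk, 2001; Azoury & Warmuth, 2001). The estimator is the median of means (Nemirovski & Yudin, 1983; Hsu & Sabato, 2016).
- Our lower bound uses the chain method of Carmon et al. (2020). Its noise terms follow Arjevani et al. (2023) and Woodworth et al. (2021). Its $\delta$ term is known for zero-respecting algorithms (Patel et al., 2022).

The new parts are the drift feedback with its analysis, and the lower bound for unknown weights. The latter uses the classical Hadamard comparison of the cube and the cross-polytope.

## 3. Algorithm Development

We use the full-participation setting in which DREAM is analyzed:

$$
\mathbf F=[f_1,\dots,f_S],\qquad f_s=\frac1N\sum_{i\in[N]}f_{s,i},\qquad f_{s,i}:\mathbb R^p\to\mathbb R .
$$

The matrices $\nabla\mathbf F$ and $\nabla\mathbf F_i$ have columns $\nabla f_s$ and $\nabla f_{s,i}$.

**Definition 3.1** (Federated Algorithm). In each of $T\ge1$ rounds, every client makes at most $K$ queries. A query at $x$ returns one stochastic gradient $g_{s,i}(x,\xi)$ per task, using a fresh sample $\xi$. The query point may depend on shared randomness, on everything any client saw in earlier rounds, and on the client's own answers in the current round. The output $\hat x$ may depend on all answers.

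DREAM queries a different point for each task, so it belongs to this class with $SK$ in place of $K$.

### The Proposed Algorithm: DRAW

For an accuracy $\epsilon\le\sqrt{L\Delta}$, with $L,\sigma,\Delta$ as in Section 4, write

$$
X=\frac{L\Delta}{\epsilon^2},\qquad V=\frac{\sigma^2}{\epsilon^2},\qquad \ell=\log(2S),\qquad \iota=\log(2NSX).
$$

If $T\ge X$, communication is not the bottleneck. DRAW then runs minibatch SGD on $\frac1S\sum_sf_s$ with step size $X/(LT)$ and returns a uniformly random iterate. If $T<X$, it runs Algorithm 1 with

$$
M=\Big\lfloor\frac{T-1}2\Big\rfloor,\qquad m=\Big\lceil\frac XM\Big\rceil,\qquad \eta=\frac\epsilon L,\qquad \rho=\frac mL,\qquad \tau=\frac\Delta\ell.\tag{2}
$$

Here $\mathrm{Est}_i(x)$ is a fresh median-of-means estimate of $\nabla\mathbf F_i(x)$. It uses $b=\mathcal O((1+V)\iota)$ queries and is specified in Appendix A. Client 1 is called the leader.

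---

**Algorithm 1** DRAW for $T<X$

**Initialize:** $v=0\in\mathbb R^S$. Each client sends $G_i^0=\mathrm{Est}_i(x^0)$, and the server forms the average $G^0$.

**For** each stage $t=0,\dots,M-1$:

1. The leader sets $y=x^t$ and repeats the following at most $m$ times.
   - Form $J=\mathrm{Est}_1(y)-G_1^t+G^t$.
   - Update $(y,v,\lambda)$ by (4).
   - If $\|J\lambda\|\le50\epsilon$, declare a *stall* and leave the loop.
2. Denote the last values of $y,v,J,\lambda$ by $x^{t+1},v^{t+1},J^t,\lambda^t$.
3. Each client sends $G_i^{t+1}=\mathrm{Est}_i(x^{t+1})$, and the server forms the average $G^{t+1}$.
4. The leader receives $G^{t+1}$ and stores $c^t$ from (5).

**Output:** the point $x^t$, $0\le t\le M$, with the smallest $\min_{\lambda\in\omega}\|G^t\lambda\|$.

---

**Client-Side Local Updates.** The vector $v$ records the estimated change in each loss. In stage $t$, define

$$
R_t(\lambda)=\tau\sum_s\lambda_s\log(S\lambda_s)+\frac\rho2\sum_{j<t}\langle c^j,\lambda\rangle^2,\qquad
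\Psi_t(v)=\max_{\lambda\in\omega}\{\langle v,\lambda\rangle-R_t(\lambda)\}.\tag{3}
$$

Since $R_t$ is strongly convex, $\Psi_t$ is convex and differentiable, and its gradient is the maximizer in (3). A local step performs, in order,

$$
d\in\arg\min_{\|d\|\le1}\Psi_t(v-\eta J^\top d),\qquad y\leftarrow y-\eta d,\qquad v\leftarrow v-\eta J^\top d,\qquad \lambda\leftarrow\nabla\Psi_t(v).\tag{4}
$$

The dual of this minimization is $\min_{\lambda\in\omega}\{\eta\|J\lambda\|+R_t(\lambda)-\langle v,\lambda\rangle\}$, a regularized MGDA subproblem in $S$ variables.

**Server-Side Aggregation and Drift Feedback.** After synchronization, the leader compares the global Jacobian with its own prediction:

$$
E^t=G^{t+1}-J^t,\qquad c^t=\frac{(E^t)^\top E^t\lambda^t}{\|E^t\lambda^t\|},\tag{5}
$$

with $c^t=0$ if the denominator vanishes. The new term in (3) penalizes mixtures that drift in the observed direction. Algorithm 1 uses $2M+1\le T$ rounds. As in DREAM, a message holds $\mathcal O(S)$ vectors.

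**Generality of the Framework.** DREAM allows a nonnegative task correction matrix $\mathbf A$. To cover it, apply DRAW to the objectives $\sum_jA_{sj}f_j$. This multiplies $L,\sigma,\Delta$ by at most $\|\mathbf A\|_\infty$, and $\mathcal G^2$ becomes exactly the quantity bounded in DREAM's main theorem.

## 4. Theoretical Analysis

Throughout, $C$ and $c$ denote positive absolute constants.

**Assumption 4.1** (Smoothness). Every $\nabla f_{s,i}$ is $L$-Lipschitz.

**Assumption 4.2** (Stochastic Gradients). For all $x,s,i$, we have $\mathbb E\,g_{s,i}(x,\xi)=\nabla f_{s,i}(x)$ and $\mathbb E\|g_{s,i}(x,\xi)-\nabla f_{s,i}(x)\|^2\le\sigma^2$. Different queries use independent samples. Within a query, the tasks may be arbitrarily dependent.

**Assumption 4.3** (Initial Gap). For every $s$, $f_s(x^0)-\inf f_s\le\Delta$.

**Definition 4.4** (Residual Heterogeneity). Let $\delta(\lambda)$ be the largest, over clients $i$, of the Lipschitz constants of $x\mapsto(\nabla\mathbf F_i(x)-\nabla\mathbf F(x))\lambda$. Put
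$$
\delta=\min_{\lambda\in\omega}\delta(\lambda).
$$

The function $\delta(\cdot)$ is a seminorm bounded by $2L$ on $\omega$, so a minimizer $\lambda^*$ exists.

*Remark 4.5.* Suppose clients differ through $r$ shared factors, so that $f_{s,i}=f_s+\sum_{k\le r}a_{sk}h_{k,i}$. Then $\delta=0$ whenever the origin lies in the convex hull of the loadings $a_1,\dots,a_S\in\mathbb R^r$. For independent loadings with a common symmetric density, this fails with probability $2^{1-S}\sum_{k<r}\binom{S-1}{k}$ (Wendel, 1962). In this model, cancellation is typical once $S$ is well above $2r$.

**Coupling of Descent and Drift.** The following informal count explains the exponent. Measured in units of $\epsilon^2/L$, the available descent is $X$. A stage without a stall uses about $m$ units. A stall at a non-stationary point reveals a linear constraint that separates the current weights from $\lambda^*$, with relative margin about $1/m$. Entropic weights can violate only about $m^2\ell$ such constraints. Balancing $X/m$ against $m^2\ell$ gives $X^{2/3}\ell^{1/3}$ stages. The proof accounts for both kinds of stage through the single potential $\Psi_t(v^t)$.

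### Main Convergence Results

**Theorem 4.6** (General Non-Convex Convergence). *Under Assumptions 4.1–4.3, let $X\ge1$. DRAW returns $\hat x$ with $\mathbb E\,\mathcal G(\hat x)^2\le(67\epsilon)^2$ whenever*

$$
T\ge C\left[\frac{XV}{NK}+\min\left\{X,\ \frac{X(1+V)\,\iota}{K}+\frac{\delta\Delta}{\epsilon^2}+\min\big\{S\iota,\ X^{2/3}\ell^{1/3}\big\}\right\}\right].\tag{6}
$$

*The algorithm uses neither $\lambda^*$ nor $\delta$.*

Choosing $\epsilon$ as a function of the budget and the problem constants gives a rate.

**Corollary 4.7.** *Let $\bar\iota=\log(2NSKT)$. For all $N,K,T$, one can achieve*

$$
\mathbb E\,\mathcal G(\hat x)^2\le C\sqrt{\frac{L\Delta\sigma^2}{NKT}}+C\min\left\{\frac{L\Delta}{T},\ \frac{\delta\Delta}T+\frac{L\Delta\sqrt\ell}{T^{3/2}}+\sqrt{\frac{L\Delta\sigma^2\bar\iota}{KT}}+\frac{L\Delta\bar\iota}{KT}\right\}.
$$

The first entry of the minimum is the standard minibatch guarantee, and it already implies DREAM's rate. The second entry is the improvement. It is smaller when $\delta\ll L$, $T\gg\ell$ and $K$ is large. The next theorem shows that no regime allows more than a logarithmic further saving in rounds.

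**Theorem 4.8** (Lower Bound). *Let $N\ge2$, $X\ge C$ and $\delta\in[0,2L]$. Suppose a federated algorithm achieves $\mathbb E\,\mathcal G(\hat x)^2\le\epsilon^2$ on every instance, in every dimension, that satisfies Assumptions 4.1–4.3 and has residual heterogeneity at most $\delta$. Then*

$$
T\ge c\left[\frac{XV}{NK}+\frac1{\log(NKX)}\min\left\{X,\ \frac{X(1+V)}{K}+\frac{\delta\Delta}{\epsilon^2}+\min\big\{S,\ X^{2/3}\ell^{1/3}\big\}\right\}\right].\tag{7}
$$

Setting $\delta=0$ in the two theorems isolates the cost of not knowing the weights.

**Corollary 4.9.** *Fix $L,\Delta,\sigma$ and let $\delta=0$. Suppose $N\ge2$, $K\ge X(1+V)$, and $N,K,S$ are polynomially bounded in $1/\epsilon$. Then the optimal number of rounds is*
$$
\tilde\Theta\big(\min\{S,\epsilon^{-4/3}\}\big).
$$

*Remark 4.10.* Adapting the weights is necessary. For $S\ge2$, a method that accesses only a mixture fixed in advance needs $\Omega(X)$ rounds, even when $\delta=\sigma=0$ (Appendix E.5). For a fixed number of tasks, in the setting of Corollary 4.9, DRAW needs only $\mathcal O(\log(1/\epsilon))$ rounds.

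## 5. Conclusion

The communication cost of non-convex FMOL depends on the least heterogeneous mixture of the tasks. Not knowing this mixture costs $\tilde\Theta(\min\{S,\epsilon^{-4/3}\})$ rounds, and feeding the observed drift into the weight regularizer attains this cost. The gain requires both cancellation and substantial local computation, as Theorem 4.8 shows it must. This work is theoretical and reports no experiments. The exact logarithmic factors and partial participation remain open.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Askin, Sharma, Joshi, Joe-Wong. Federated communication-efficient multi-objective optimization. *AISTATS*, 2025.
- Azoury, Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.*, 2001.
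- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Chayti, Mirrokni, Jaggi. Geometry-aware multi-objective optimization: norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: a proof by AI. arXiv:2607.18174, 2026.
- Cheng, Huang, Wu, Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024.
- Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- Ghadimi, Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- Hsu, Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Hu, Shaloudegi, Zhang, Yu. Federated learning meets multi-objective optimization. *IEEE Trans. Netw. Sci. Eng.*, 2022.
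- Karimireddy, Kale, Mohri, Reddi, Stich, Suresh. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
- Kulis, Bartlett. Implicit online learning. *ICML*, 2010.
- Murata, Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Patel, Wang, Woodworth, Bullins, Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.
- Shamir, Srebro, Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.
- Wendel. A problem in geometric probability. *Math. Scand.*, 1962.
- Woodworth, Bullins, Shamir, Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
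- Yang, Liu, Liu, Dong, Momma. Federated multi-objective learning. *NeurIPS*, 2023.
- Zhao, You, Dao, Peng. A momentum-based variance-reduced algorithm for federated multiobjective optimization. arXiv:2608.22945, 2026.
- Zhou, Ou, Shi. DREAM: a unified framework for drift-corrected federated multi-objective learning. *ICML*, 2026.

## A. Preliminaries

**The Estimator.** Let
$$
\kappa=\lceil\log_2(4NSX^3)\rceil,\qquad n_0=\lceil1+72V\rceil,\qquad b=(2\kappa-1)n_0 .
$$
To compute $\mathrm{Est}_i(x)$, client $i$ forms $2\kappa-1$ batch means of $n_0$ queries each. For each task, the *radius* of a batch mean is that of the smallest ball centered at it that contains $\kappa$ of the means. The client selects a mean of least radius.

**Standing Conditions.** Appendices B and C assume $1\le M\le X$ and

$$
M\ge\max\Big\{\frac{2Xb}K,\ \frac{2\delta\Delta}{\epsilon^2},\ \min\big\{8X^{2/3}\ell^{1/3},\ 2S\log_2(1+392X^2\ell)\big\}\Big\}.\tag{8}
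$$

Put $a=m\eta\epsilon=\rho\epsilon^2=m\Delta/X$. From (2) and (8),

$$
X\le mM\le2X,\qquad \Delta\le aM,\qquad \delta m\eta\le\epsilon,\qquad mb\le K.\tag{9}
$$

The last inequality shows that Algorithm 1 respects the query budget.

## B. Analysis of Gradient Estimation Error and Client Drift

Let $\mathcal A$ be the event that every column of every estimate computed in the run has error at most $\epsilon$.

**Lemma B.1** (Estimation Error). $\Pr(\mathcal A^c)\le X^{-2}$.

*Proof.* Fix one column and condition on the past. Call a batch mean *good* if its error is at most $\epsilon/3$. By Chebyshev's inequality, each mean is bad with probability at most $9V/n_0\le1/8$. The probability of at least $\kappa$ bad means is therefore at most $2^{2\kappa}8^{-\kappa}=2^{-\kappa}$.

Otherwise at least $\kappa$ means are good, and each of them has radius at most $2\epsilon/3$. So does the selected mean. Its ball contains $\kappa$ means, one of which must be good, so its error is at most $\epsilon$.

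The run estimates at most $S(N(M+1)+mM)\le4NSX$ columns. A union bound finishes the proof. $\square$

**Lemma B.2** (Client Drift). *On $\mathcal A$, the matrix $J$ formed at a local point $y$ satisfies $\|(J-\nabla\mathbf F(y))\lambda^*\|\le4\epsilon$. Moreover, for every stage,*
$$
|\langle c^t,\lambda^*\rangle|\le6\epsilon,\qquad \|c^t\|_\infty\le7m\epsilon .
$$

*Proof.* Up to three estimation errors, $J-\nabla\mathbf F(y)$ equals
$$
(\nabla\mathbf F_1-\nabla\mathbf F)(y)-(\nabla\mathbf F_1-\nabla\mathbf F)(x^t).
$$
Since $\|y-x^t\|\le m\eta$, every $\lambda\in\omega$ satisfies
$$
\|(J-\nabla\mathbf F(y))\lambda\|\le\delta(\lambda)m\eta+3\epsilon .
$$
With (9), this gives the first claim.

The matrix $J^t$ was formed within distance $\eta$ of $x^{t+1}$. Adding $L\eta=\epsilon$ and the error of $G^{t+1}$ gives
$$
|\langle c^t,\lambda\rangle|\le\|E^t\lambda\|\le\delta(\lambda)m\eta+5\epsilon .
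$$
At $\lambda^*$ this is at most $6\epsilon$. At a vertex of $\omega$ it is at most $(2m+5)\epsilon\le7m\epsilon$. $\square$

## C. Descent Analysis

**Lemma C.1** (Local Descent). *If a local step changes $v$ to $v^+$ and produces the weights $\lambda$, then $\Psi_t(v^+)\le\Psi_t(v)-\eta\|J\lambda\|$.*

*Proof.* At its minimizer $d$, the objective in (4) has gradient $-\eta J\lambda$. First-order optimality over the unit ball gives $\langle J\lambda,d\rangle=\|J\lambda\|$. By convexity,
$$
\Psi_t(v)\ge\Psi_t(v^+)+\langle\lambda,v-v^+\rangle=\Psi_t(v^+)+\eta\|J\lambda\|.\qquad\square
$$

For $e\in\mathbb R^S$, put
$$
Q_t(e)=\tau\|e\|_1^2+\rho\sum_{j<t}\langle c^j,e\rangle^2 .
$$
Call stage $t$ *regular* if $\rho\langle c^t,e\rangle^2\le Q_t(e)$ for all $e$.

**Lemma C.2** (Descent from Drift Feedback). *We always have $\Psi_{t+1}\le\Psi_t$. If stage $t$ is regular, then*
$$
\Psi_{t+1}(v^{t+1})\le\Psi_t(v^{t+1})-\frac\rho4\|E^t\lambda^t\|^2 .
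$$

*Proof.* The first claim follows from $R_{t+1}\ge R_t$.

For the second, let $\phi(\lambda)=\langle v^{t+1},\lambda\rangle-R_t(\lambda)$, which is maximized over $\omega$ at $\lambda^t$. By Pinsker's inequality, negative entropy is $1$-strongly convex on $\omega$ in the $\ell_1$ norm. Hence $\phi(\lambda)\le\phi(\lambda^t)-\frac12Q_t(\lambda-\lambda^t)$ on $\omega$. Regularity then gives
$$
\phi(\lambda)-\frac\rho2\langle c^t,\lambda\rangle^2
\le\phi(\lambda^t)-\frac\rho2\Big[\langle c^t,\lambda^t-\lambda\rangle^2+\langle c^t,\lambda\rangle^2\Big]
\le\phi(\lambda^t)-\frac\rho4\langle c^t,\lambda^t\rangle^2 .
$$
Maximize over $\lambda$ and use $\langle c^t,\lambda^t\rangle=\|E^t\lambda^t\|$. $\square$

**Lemma C.3** (Regular Stages). *On $\mathcal A$, at least $M/2$ stages are regular.*

*Proof.* By Lemma B.2 and $m\le2X/M$,
$$
\frac{\rho\|c^t\|_\infty^2}{\tau}\le\frac{49m^3\ell}{X}\le\frac{392X^2\ell}{M^3}.\tag{10}
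$$
If $M\ge8X^{2/3}\ell^{1/3}$, this ratio is at most one. Hölder's inequality then shows that every stage is regular.

Otherwise (8) gives $M\ge2S\log_2(1+392X^2\ell)$. Let $W_t=\tau I+\rho\sum_{j<t}c^j(c^j)^\top$, so that $Q_t(e)\ge e^\top W_te$. By Cauchy–Schwarz, an irregular stage has $\rho(c^t)^\top W_t^{-1}c^t>1$. Since
$$
\det W_{t+1}=\big(1+\rho(c^t)^\top W_t^{-1}c^t\big)\det W_t,
$$
the determinant never decreases, and it at least doubles at each irregular stage. The arithmetic–geometric mean inequality, $\|c^t\|^2\le S\|c^t\|_\infty^2$ and (10) give
$$
\frac{\det W_M}{\det W_0}\le\Big(\frac{\operatorname{tr}W_M}{S\tau}\Big)^S\le(1+392X^2\ell)^S\le2^{M/2}.
$$
Thus at most $M/2$ stages are irregular. $\square$

## D. Convergence Analysis in the Non-Convex Setting

**Proposition D.1.** *If $1\le M\le X$ and (8) holds, then Algorithm 1 satisfies $\mathbb E\,\mathcal G(\hat x)^2\le(67\epsilon)^2$.*

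*Proof.* We first work on $\mathcal A$ and bound the final potential from both sides.

**Lower Bound on the Potential.** Let $f_*=\sum_s\lambda_s^*f_s$. This function is $L$-smooth, and $f_*(x^0)-\inf f_*\le\Delta$. By Lemma B.2, each local step satisfies
$$
f_*(y-\eta d)-f_*(y)\le-\eta\langle J\lambda^*,d\rangle+4\epsilon\eta+\frac{L\eta^2}2=\langle v^+-v,\lambda^*\rangle+4.5\,\epsilon\eta .
$$
Summing over at most $mM$ steps gives $\langle v^M,\lambda^*\rangle\ge-\Delta-4.5\,aM$. Lemma B.2 also gives
$$
R_M(\lambda^*)\le\tau\log S+18\rho\epsilon^2M\le\Delta+18\,aM.
$$
Evaluate (3) at $\lambda^*$ and use $\Delta\le aM$ to obtain
$$
\Psi_M(v^M)\ge-24.5\,aM.\tag{11}
$$

**Upper Bound on the Potential.** Suppose that $\min_{\lambda\in\omega}\|G^t\lambda\|>65\epsilon$ for all $t$. The potential starts at $\Psi_0(0)=0$ and never increases, by Lemmas C.1 and C.2. Consider a regular stage.

- If it does not stall, it makes $m$ steps with $\|J\lambda\|>50\epsilon$. By Lemma C.1, the potential falls by at least $50a$.
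- If it stalls, then $\|E^t\lambda^t\|\ge\|G^{t+1}\lambda^t\|-\|J^t\lambda^t\|>15\epsilon$. By Lemma C.2, the potential falls by at least $225a/4>50a$.

Lemma C.3 now gives $\Psi_M(v^M)\le-25\,aM$, which contradicts (11). Hence the output has estimated gap at most $65\epsilon$, and $\mathcal G(\hat x)\le66\epsilon$ on $\mathcal A$.

**The Failure Event.** On every run, $\|\hat x-x^0\|\le mM\eta\le2X\eta$. Smoothness and Assumption 4.3 give $\|\nabla f_*(x^0)\|\le\sqrt{2L\Delta}$. Therefore
$$
\mathcal G(\hat x)\le\|\nabla f_*(\hat x)\|\le(\sqrt{2X}+2X)\epsilon\le4X\epsilon.
$$
By Lemma B.1, $\mathbb E\,\mathcal G(\hat x)^2\le(66^2+16)\epsilon^2\le(67\epsilon)^2$. $\square$

**Proof of Theorem 4.6.** Suppose $T\ge X$. The step size $\alpha=X/(LT)$ is at most $1/L$, and the minibatch gradient of $\bar f=\frac1S\sum_sf_s$ has variance at most $\sigma^2/(NK)$. Smoothness gives
$$
\mathbb E\bar f(x^{t+1})\le\mathbb E\bar f(x^t)-\frac\alpha2\mathbb E\|\nabla\bar f(x^t)\|^2+\frac{L\alpha^2\sigma^2}{2NK}.
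$$
Summing over $t<T$ and using (6),
$$
\mathbb E\,\mathcal G(\hat x)^2\le\frac{2\Delta}{\alpha T}+\frac{L\alpha\sigma^2}{NK}=\Big(2+\frac{XV}{NKT}\Big)\epsilon^2\le3\epsilon^2 .
$$

Suppose $T<X$. Then (6) forces $T$ to be at least $C$ times the second entry of the outer minimum, and that entry is at least $\log2$. We have $b=\mathcal O((1+V)\iota)$ and $\log_2(1+392X^2\ell)=\mathcal O(\iota)$. For large $C$, the integer $M$ in (2) therefore satisfies $1\le T/4\le M\le X$ and (8). Proposition D.1 applies. $\square$

**Proof of Corollary 4.7.** Let $\epsilon^2$ be the claimed bound with a large constant $C'$ in place of $C$. If $\epsilon^2>L\Delta$, return $x^0$, for which $\mathcal G(x^0)^2\le2L\Delta$. Otherwise $1\le X\le KT$, so $\iota\le\bar\iota$. Solving each term of (6) for $\epsilon^2$ shows that (6) holds when $C'$ is large. $\square$

## E. Lower Bound Analysis

In all instances below, $x^0=0$ and the $S$ global objectives equal one function $f$. Thus $\mathcal G=\|\nabla f\|$.

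### E.1. A Chain with Hidden Keys

Let $n\ge2$ be a power of two, and write $x=(x_1,\dots,x_D)\in(\mathbb R^n)^D$. Draw independent *keys* $u_1,\dots,u_D$ uniformly from $\{\pm n^{-1/2}\}^n$. Put $r_j(x)=\|x_j-u_j\|$ and $r_0=0$. Fix two smooth functions on $[0,\infty)$:

- $\chi$ is non-increasing, equals $1$ on $[0,1/8]$, and equals $0$ on $[1/4,\infty)$.
- $\varphi(r)=r$ on $[0,2]$, $0\le\varphi'\le1$ everywhere, and $\varphi=3$ on $[4,\infty)$.

Let $\psi(y)=\int_0^{\|y\|}\varphi(r)\,dr$ and $\pi=\nabla\psi$. Then $\|\pi\|\le3$ and $\|\nabla\pi\|\le1$. The second derivative of $\pi$ has operator norm bounded independently of $n$. For $\theta\in(\mathbb R^n)^D$, define

$$
H(x;\theta)=\sum_{j=1}^D\psi(x_j)+\sum_{j=1}^DH_j(x;\theta),\qquad
H_j(x;\theta)=-\chi(r_{j-1}(x))\big(3+\langle\theta_j,\pi(x_j)\rangle\big).
$$

We call $H_j$ the $j$-th *link*. The function $H$ is affine in $\theta$.

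**Lemma E.1.** *There is an absolute constant $C_0\ge1$ with the following properties.*

1. *If $\max_j\|\theta_j\|\le B$ with $B\ge1$, then $H(\cdot;\theta)$ is $C_0B$-smooth and $\|\nabla H_j\|\le C_0B$.*
2. *$H(0;u)-\inf H(\cdot;u)\le6D$.*
3. *If $r_{j-1}(x)\ge1/4$, then $\nabla H_j(x;\theta)=0$.*
4. *If $r_D(x)\ge1/4$, then $\|\nabla H(x;u)\|\ge1/8$.*
5. *If $x$ is independent of a fixed half of the coordinates of $u_j$, then $\Pr(r_j(x)<1/4)\le e^{-n/8}$.*

*Proof.* Since $\chi$ is constant near zero, the first two derivatives of $\chi(r_{j-1}(x))$ have dimension-free bounds. Each link therefore has gradient and Hessian of norm $\mathcal O(B)$. Links of equal parity involve disjoint blocks, which proves part 1. Part 2 follows from $\psi\ge\psi(0)=0$ and $H_j(\cdot;u)\in[-6,0]$. Part 3 is immediate.

For part 4, take the first $j$ with $r_j>1/8$. Then $\chi(r_{j-1})=1$ and
$$
\nabla_{x_j}H=\pi(x_j)-\nabla\pi(x_j)u_j+\beta(x_j-u_j),\qquad
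\beta=-\frac{\chi'(r_j)}{r_j}\big(3+\langle u_{j+1},\pi(x_{j+1})\rangle\big)\ge0,
$$
with $\beta=0$ if $j=D$. If $\|x_j\|\le2$, this vector is $(1+\beta)(x_j-u_j)$ and has norm above $1/8$. If $\|x_j\|>2$, then $\beta=0$ and its norm is at least $2-1$.

For part 5, a coordinate in which $x_j$ does not have the sign of $u_j$ contributes at least $1/n$ to $r_j^2$. Given $x$, each of the $n/2$ hidden coordinates does so independently with probability at least $1/2$. The event $r_j<1/4$ requires fewer than $n/16$ such coordinates. By Hoeffding's inequality, its probability is at most $e^{-9n/64}\le e^{-n/8}$. $\square$

**Scaling.** Given $B\ge1$ and $0<L'\le L$, put $\gamma=16\epsilon$ and $\varrho=\gamma C_0B/L'$. Replace each $H(x;\theta)$ by $\gamma\varrho H(x/\varrho;\theta)$, and let $f$ be the scaled version of $H(\cdot;u)$. The scaled functions are $L'$-smooth. Assumption 4.3 holds provided that

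$$
DB\le c_0L'\Delta/\epsilon^2,\qquad c_0=1/(1536C_0).\tag{12}
$$

We describe points in unscaled coordinates. If $r_D(\hat x)\ge1/4$ with probability at least $1/2$, then part 4 gives $\mathbb E\,\mathcal G(\hat x)^2\ge2\epsilon^2$. The algorithm then fails for some fixed choice of keys.

### E.2. Splitting the Keys between Clients

Divide the clients into two groups of sizes $N_1=\lceil N/2\rceil$ and $N_2=\lfloor N/2\rfloor$. For a client $i$ in the first group, let $P_i$ be $N/N_1$ times the projection onto the first half of the coordinates of $\mathbb R^n$. For the second group, use $N/N_2$ times the projection onto the second half. Then
$$
\frac1N\sum_iP_i=I,\qquad \|P_i\|\le3,\qquad \|I-P_i\|\le2 .
$$

Fix vectors $z_1,\dots,z_S\in(\mathbb R^n)^D$ that do not depend on the keys. Let $f_{s,i}$ be the scaled version of $H(\cdot;\theta^{s,i})$, where

$$
\theta^{s,i}_j=P_iu_j+(I-P_i)z_{s,j}.\tag{13}
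$$

Gradients are exact. The average of $\theta^{s,i}$ over clients is $u$, so every global objective equals $f$. Take $n$ to be the least power of two with $n\ge8\log(8NKX^2)$.

**Lemma E.2.** *If $D\le X$ and $T<D$, then $r_D(\hat x)\ge1/4$ with probability at least $3/4$.*

*Proof.* Fix the algorithm's randomness. Consider a truncated run in which all links $j>t$ are deleted from the answers in round $t$. By (13), the answers to client $i$ in that round involve the keys only through $u_1,\dots,u_{t-1}$ and $P_iu_t$.

By induction, each query in round $t$ is independent of one half of $u_t$ and of all later keys. The output is independent of $u_D$. By Lemma E.1(5), except with probability
$$
(NKT+1)D\,e^{-n/8}\le2NKX^2e^{-n/8}\le1/4,
$$
every query in every round $t$ has $r_j\ge1/4$ for all $j\ge t$, and the output has $r_D\ge1/4$.

On this event the deleted links have zero gradient at every query, by Lemma E.1(3). The true run therefore coincides with the truncated run. $\square$

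For $\delta>0$, take $z_s=0$, $B=3$ and $L'=\delta/2$. Every difference $f_{s,i}-f$ is then $\delta$-smooth. Choose $D$ maximal in (12). Lemma E.2, together with $T\ge1$ in case $D=0$, gives

$$
T\ge c\,\delta\Delta/\epsilon^2.\tag{14}
$$

### E.3. Hiding a Homogeneous Mixture

Suppose the convex hull of $z_1,\dots,z_S$ contains every possible key sequence. Choose $\lambda^*\in\omega$ with $\sum_s\lambda_s^*z_s=u$. By (13), $\sum_s\lambda_s^*\theta^{s,i}=u$ for every client. Since $H$ is affine in $\theta$, all clients hold the same $\lambda^*$-mixture. The residual heterogeneity is thus zero, while Lemma E.2 still applies. It remains to find such vectors with small blocks.

**Lemma E.3.** *Let $D=kw$, where $k\ge1$ is an integer, $w$ is a power of two, and $(2nw)^k\le S$. Then there are $z_1,\dots,z_S$, with all blocks of norm $\sqrt{nw}$, whose convex hull contains every key sequence.*

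*Proof.* Let $h_1,\dots,h_{nw}\in\{\pm1\}^{nw}$ be the rows of a Hadamard matrix. A concatenation of $w$ keys has norm $\sqrt w$. In its expansion $\sum_l\alpha_lh_l$, we therefore have $\|\alpha\|_2=n^{-1/2}$ and $\|\alpha\|_1\le\sqrt w$. So it lies in the convex hull of the $2nw$ vectors $\pm\sqrt w\,h_l$, whose blocks have norm $\sqrt{nw}$.

Take all concatenations of $k$ such vectors. The convex hull of a Cartesian product is the product of the convex hulls, so it contains every key sequence. Repeat vectors if necessary to obtain exactly $S$. $\square$

With these vectors we may take $B=5\sqrt{nw}$ and $L'=L$. Condition (12) becomes
$$
kw^{3/2}\le Y:=\frac{c_0X}{5\sqrt n}.
$$
Assume first that $Y\ge1$ and $S\ge2n$. Set
$$
k=\max\Big\{1,\Big\lfloor\min\Big\{Y,\frac{\log S}{\log(2nY)}\Big\}\Big\rfloor\Big\},
$$
and let $w$ be the largest power of two not exceeding $\min\{(Y/k)^{2/3},S/(2n)\}$. Then $kw^{3/2}\le Y$, and hence $D\le X$. If $k=1$, then $2nw\le S$. If $k\ge2$, then $(2nw)^k\le(2nY)^k\le S$.

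Lemmas E.2 and E.3 give
$$
T\ge kw\ge\tfrac12\min\{k^{1/3}Y^{2/3},\,S/(2n)\}.
$$
Since $\log(2nY)=\mathcal O(n)$, we have $k\ge c\min\{Y,\ell/n\}$. Therefore

$$
T\ge\frac cn\min\big\{S,\ X^{2/3}\ell^{1/3},\ X\big\}.\tag{15}
$$

If $Y<1$ or $S<2n$, then (15) follows from $T\ge1$ after decreasing $c$.

### E.4. Noise and Limited Local Computation

Now let every $f_{s,i}$ equal $f$, with $B=1$, $L'=L$ and $D=\lfloor c_0X\rfloor$. Let $j(x)=\max\{j\ge0:r_j(x)<1/4\}$ and $H_{D+1}=0$. With $\xi\sim\mathrm{Bernoulli}(q)$, the unscaled oracle returns, for every task,

$$
\nabla\sum_j\psi(x_j)+\sum_{j\le j(x)}\nabla H_j(x;u)+\frac\xi q\nabla H_{j(x)+1}(x;u).
$$

It is unbiased by Lemma E.1(3). After scaling, its variance is at most $(\gamma C_0)^2(1-q)/q$. This equals $\sigma^2$ for $1/q=1+\sigma^2/(\gamma C_0)^2$, and then $1/q\ge c(1+V)$.

Assign a *level* to each client. All levels start at zero. A client's level rises by one after each of its queries with $\xi=1$. At the end of a round, every level is raised to the maximum over clients.

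In a truncated run, answer a query at level $\nu$ with the maximum defining $j(x)$ restricted to $j\le\nu$. We may assume that each client uses all $K$ queries, so the coins determine the levels. Condition on the coins and on the algorithm's randomness. By induction, a query at level $\nu$ depends only on the keys $u_j$ with $j\le\nu$. The same holds for the output at the final level.

Take $n$ so large that $(NKT+1)De^{-n/8}\le1/4$. With probability at least $3/4$, none of these points is within distance $1/4$ of a key above its level. The true and truncated runs then coincide.

In one round, the common level rises by the maximum $Z$ of $N$ binomial variables with parameters $(K,q)$. Clearly $\mathbb EZ\le NKq$. By Jensen's inequality,
$$
\mathbb EZ\le\log\big(Ne^{(e-1)Kq}\big)\le\log N+2Kq.
$$
If $T\,\mathbb EZ\le D/4$, Markov's inequality shows that the final level is below $D$ with probability at least $3/4$. Then $r_D(\hat x)\ge1/4$ with probability at least $1/2$, and the algorithm fails. Hence

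$$
T\ge c\,\frac{X(1+V)}{NK}\qquad\text{and}\qquad T\ge c\min\Big\{\frac{X(1+V)}K,\ \frac X{\log N}\Big\}.\tag{16}
$$

### E.5. Proofs of Theorem 4.8 and Remark 4.10

The instances behind (14), (15) and (16) all belong to the class in Theorem 4.8. In (15), $n=\mathcal O(\log(NKX))$. For nonnegative numbers,
$$
\min\{X,a_1+a_2+a_3\}\le\sum_l\min\{X,a_l\}.
$$
Averaging the bounds therefore proves (7). $\square$

For Remark 4.10, fix $\lambda\in\omega$ and choose a task $s_0$ with $\lambda_{s_0}\le1/2$. Let $\tilde f_i$ be the local functions of Appendix E.2 with $z_s=0$, $B=3$, $L'=L/3$ and $D=\lfloor c_0X/9\rfloor$. Define
$$
f_{s_0,i}=f,\qquad f_{s,i}=f+\frac{\tilde f_i-f}{1-\lambda_{s_0}}\quad(s\ne s_0).
$$
These functions are $L$-smooth, and every global objective equals $f$. Task $s_0$ is homogeneous, so $\delta=0$. The $\lambda$-mixture at client $i$ is $\tilde f_i$. By Lemma E.2, a method that accesses only this mixture needs at least $D=\Omega(X)$ rounds. $\square$
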